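# Do Natural Evolution Strategies Survive High Dimension? A Threshold for Every Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural evolution strategies minimize a black-box function by adapting a Gaussian distribution to ranked samples. In dimension $n$, their standard member, xNES, adapts the covariance at a default rate of roughly $n^{-3/2}$, whereas CMA-ES traditionally uses $n^{-2}$. Both choices are empirical, and whether default xNES converges has been open even for the sphere function. We prove that in high dimension it diverges on *every* objective. More generally, with population size $k$ and mean learning rate $\eta_\mu$, divergence occurs on every objective once the covariance learning rate exceeds $\min\{k/n^{3/2},\,k^2/(\eta_\mu n^2)\}$ by a polylogarithmic factor. Conversely, a logarithmic factor below this threshold, xNES with centered ranks minimizes every positive definite quadratic. The proof views the covariance as a deep matrix factorization drawn by Guess & Check, and shows that ranking is too weak to close the gaps between its Lyapunov exponents.

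## 1 Introduction

*Natural evolution strategies* [2, 3] and *CMA-ES* [4] are standard tools for policy search and other learning problems in which gradients are unavailable. Each generation draws $k$ candidates from a Gaussian, ranks them, and moves the mean and covariance toward the better ones. The *covariance learning rate* governs how quickly the geometry of the problem is learned.

There are conflicting prescriptions for this rate. CMA-ES traditionally takes it inversely proportional to the number of entries in the covariance, which gives order $k/n^2$ [4]. *Exponential natural evolution strategies* (*xNES*) use the much larger order $k/n^{3/2}$ [2, 3]. Later work revises the rate experimentally [5] or adapts it online [6]. Which scaling is sustainable has remained unclear. To our knowledge, the convergence of default xNES has been neither proved nor refuted, even for $f(x)=\|x\|^2$.

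We settle this question for xNES using an idea from the theory of generalization. Alexander et al. [1] study *Guess & Check* (*G&C*), which conditions a random network on fitting the data. They show that gaps between Lyapunov exponents make a deep random factorization nearly rank one, and that this structure survives the conditioning. We observe that a run of xNES is also G&C over a deep factorization, with one layer per generation. The mechanism that produces generalization in [1] here destroys the search distribution.

Our first contribution is a divergence theorem that assumes nothing about the objective beyond measurability. Above an explicit critical rate, up to logarithms, the covariance blows up exponentially and the algorithm never approaches the minimizer. In high dimension, the default hyperparameters lie in this regime. Lowering the covariance learning rate has a price: with the other defaults retained, xNES needs $\tilde\Omega(n^3)$ evaluations on every objective.

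Our second contribution is a matching convergence theorem for quadratics. It shows that the critical rate and the evaluation bound are both tight up to logarithms.

With the customary unit learning rate for the mean, the correct scaling is therefore $k^2/n^2$ for populations below $\sqrt n$, and $k/n^{3/2}$ above.

### 1.1 Paper Organization

Section 2 discusses earlier work, and Section 3 defines the algorithm. Section 4 states the results and sketches their proofs. Sections 5 and 6 give limitations and conclusions. Complete proofs are in the appendices.

## 2 Related Work

Convergence analyses of evolution strategies include:

1. results for isotropic or idealized dynamics [7, 8, 9], among them the xNES step size rule without covariance adaptation [10];
2. Markov chain proofs of linear convergence, which now reach CMA-ES on ellipsoidal objectives [11] and step size adaptation near local minima [12]; and
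3. results for other covariance updates, based on curvature estimates [13] or projected gradients [14].

These works do not determine the largest usable learning rate of xNES as a function of dimension.

On the negative side, Teytaud and Gelly [15] bound the speed of comparison-based algorithms by counting possible rankings. This yields worst-case bounds roughly linear in $n$. Ollivier et al. [16] show that rank-based natural gradients have bounded Fisher norm. That observation corresponds to the elementary estimate (2) below, which is not strong enough to exclude the default rate. Our bounds are specific to the algorithm, but they are cubic in $n$ and hold for each objective separately.

Our starting point is the depth analysis of [1], which relies on the Lyapunov spectrum of Gaussian matrix products [17, 18]. There the check succeeds with probability bounded below independently of depth. Here its probability decays exponentially with depth, so a different transfer argument is needed.

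That argument adapts Davie's estimate for Brownian motion [19], in the time reversal form of Shaposhnikov [20], and combines it with Föllmer's drift [21, 22]. In the convergence proof, tracking the Mahalanobis distance to the minimizer follows Lattimore and György [23]. Fourier inversion for Gaussian quadratic forms is classical [24].

## 3 Preliminaries

### 3.1 Notation

We set $L:=\log n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The subexponential norm is $\|Y\|_{\psi_1}:=\inf\{r>0:\mathbb Ee^{|Y|/r}\le2\}$. We write $\lesssim$ for inequality up to a universal constant, and $\tilde\Omega$ hides powers of $L$.

### 3.2 Natural Evolution Strategies

The algorithm has a population size $k\ge2$, learning rates $\eta_\mu,\eta\in(0,1]$, and *utilities* $u_1\ge\dots\ge u_k$. It maintains the search distribution $\mathcal N(\mu_t,\Sigma_t)$, where $\Sigma_t=A_tA_t^\top$.

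Let $f:\mathbb R^n\to\mathbb R$ be the objective. Generation $t$ draws independent $z_1,\dots,z_k\sim\mathcal N(0,I)$ and evaluates the *candidates* $\mu_t+A_tz_i$. Candidate $i$ receives the weight $w_i=u_j$ if its value is the $j$th smallest, with ties broken uniformly at random. With

$$g_t:=\sum_iw_iz_i,\qquad G_t:=\sum_iw_i(z_iz_i^\top-I),$$

the xNES update is

$$\mu_{t+1}=\mu_t+\eta_\mu A_tg_t,\qquad A_{t+1}=A_t\exp(\eta G_t/2).\tag{1}$$

By an affine change of variables, we assume $\mu_0=0$ and $A_0=I$.

The *default hyperparameters* [2, 3] use a common rate for scale and shape, as in (1). They are

$$k=4+\lfloor3L\rfloor,\qquad\eta_\mu=1,\qquad\eta=\frac{9+3L}{5n^{3/2}},\qquad u_j=\frac{\big(\log\frac{k/2+1}{j}\big)_+}{\sum_{i}\big(\log\frac{k/2+1}{i}\big)_+}-\frac1k .$$

*Pure rank-$\mu$ CMA-ES* uses nonnegative utilities that sum to one, and replaces $\exp(\eta G_t/2)$ by $(I+\eta G_t)^{1/2}$.

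### 3.3 Natural Evolution Strategies as Guess & Check

Define a prior over runs by always setting $w_i=u_i$, regardless of $f$. Under this prior, $A_t$ is a product of $t$ independent, identically distributed matrices.

Now check whether every generation happened to list its candidates in sorted order. Each generation passes with conditional probability $1/k!$, whatever the past. Hence the prior conditioned on passing is exactly the law of xNES.

## 4 Theoretical Analysis

### 4.1 Utilities and the Critical Rate

Definition 1 fixes the scale of the utilities, which could otherwise be absorbed into the learning rates.

**Definition 1.** Utilities $u_1\ge\dots\ge u_k$ are *admissible* if $\max_j|u_j|\le L/k$ and $\|u\|^2\ge1/(Lk)$.

For large $n$ the defaults are admissible, since they satisfy $k\max_j|u_j|\lesssim\log k$ and at least a third of them equal $-1/k$. The *centered ranks* $u_j=\frac{k+1-2j}{k(k-1)}$, common in reinforcement learning [25], are admissible for every $k$.

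**Definition 2.** The *selection strength* and the *critical rate* are

$$s:=\min\Big\{\sqrt n,\ \frac k{\eta_\mu}\Big\},\qquad\eta^*:=\frac{ks}{n^2}=\min\Big\{\frac k{n^{3/2}},\ \frac{k^2}{\eta_\mu n^2}\Big\}.$$

### 4.2 Above the Critical Rate: Divergence on Every Objective

Initial candidates lie at distance about $\sqrt n$ from the initial mean. Theorem 1 shows that above the critical rate, xNES cannot locate any point to within even a fifth of this distance.

**Theorem 1.** *There is a universal constant $n_0$ with the following property. Let $n\ge n_0$, let the utilities be admissible, and suppose $\eta\ge L^{13}\eta^*$. Then for every Borel objective $f$ and every $x^*\in\mathbb R^n$:*

*(i) almost surely, $\liminf_{t\to\infty}t^{-1}\log\|\Sigma_t\|>0$;*

*(ii) with probability at least $1-1/n$, no candidate of any generation lies within distance $\sqrt n/5$ of $x^*$.*

*In particular, both conclusions hold for the default hyperparameters in all sufficiently high dimensions.*

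*Proof sketch (full proof in Appendix A).* We track the log-determinant of an $\lfloor n/2\rfloor$-dimensional marginal of $\Sigma_t$. Under the prior, its growth rate is twice the sum of the upper half of the Lyapunov exponents of $A_t$. Whatever the ranking, sampling noise increases it by about $\eta^2n^2/k$ per generation, for small $\eta$. Selection contributes $\eta\operatorname{Tr}(P\,\mathbb EG_t)$ for a projection $P$.

In a single generation this trace can have order $\sqrt n$, enough to compete with the noise at the default rate. The main step is to show that its *time average* has order at most $k/\eta_\mu$, up to logarithms. First, because the ranking comes from a fixed function, the trace is nearly the divergence of a bounded vector field, evaluated at the mean. Second, the check changes the law of the mean by a relative entropy of only $O(\log k!)$ per generation, so the mean is nearly a free random walk. Time reversal shows that such a walk cannot linger where a bounded field has large divergence. Thus noise prevails when $\eta n^2/k\gg s$. ∎

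The same estimate limits the speed of xNES at every learning rate.

**Corollary 1.** *Let $n\ge n_0$ and let the utilities be admissible. For all $\eta,\eta_\mu\in(0,1]$, every Borel $f$ and every $x^*$, with probability at least $1-1/n$, none of the first $n^3/(L^{23}s^2)$ candidates lies within distance $\sqrt n/5$ of $x^*$.*

With the default $k$ and $\eta_\mu$, this is $\tilde\Omega(n^3)$ evaluations. The gap between Lyapunov exponents also persists under the additive update.

**Proposition 1.** *Consider pure rank-$\mu$ CMA-ES with admissible utilities, $n\ge n_0$, $k\le\sqrt n$ and $L^{13}\eta^*\le\eta\le k/n^{4/3}$. For every Borel objective, the condition number of $\Sigma_t$ almost surely grows exponentially in $t$.*

The proof is in Appendix B.

### 4.3 Below the Critical Rate: Convergence on Every Quadratic

Theorem 2 shows that a logarithmic factor below $\eta^*$, xNES succeeds. The guarantee does not depend on the condition number. Write $J_t:=\mathbb E_{x\sim\mathcal N(\mu_t,\Sigma_t)}f(x)$.

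**Theorem 2.** *There is a universal constant $c$ with the following property. Let $f(x)=\frac12(x-x^*)^\top H(x-x^*)$, where $H\succ0$ and $\|x^*\|\le\sqrt n$. Let $\epsilon\in(0,1)$ and $\ell:=\log(n/\epsilon)$. Run xNES with centered ranks, with $c\le k/\eta_\mu\le n$, and with $\eta=\eta^*/(c\ell)$. Then for a deterministic $T$ satisfying*

$$kT\lesssim\ell^2n^3/s^2,$$

*it holds that $J_T\le\epsilon J_0$ with probability at least $1-6/n$.*

*Proof sketch (full proof in Appendix C).* Fourier inversion gives the expected updates in closed form. The formulas show that a weighted sum of $\operatorname{Tr}(H\Sigma_t)$ and $f(\mu_t)$ contracts at a rate of order $\eta s/n$, provided the Mahalanobis distance to $x^*$ is not too large. That distance grows only through noise, at relative rate $\eta^2n/k$. For $\eta\ll\eta^*$, the contraction finishes first. ∎

Take $H=I$ and $\epsilon=1/n$. Then $J_T\le1$ with high probability, so a candidate of generation $T$ is within $\sqrt n/5$ of $x^*$ with probability $1-O(1/n)$. Hence Theorem 1 and Corollary 1 are tight up to logarithms throughout the range $c\le k/\eta_\mu\le n$.

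## 5 Limitations

First, we have not optimized constants or logarithmic factors. The dimension $n_0$ is far beyond those in which full covariances are used, so Theorem 1 does not conflict with the empirical success of xNES. We report no experiments.

Second, the matching upper bound is proved for centered ranks, not for all admissible utilities.

Third, we do not treat evolution paths or a separate step size rule. In particular, we make no claim about the full CMA-ES. For pure rank-$\mu$ CMA-ES, we prove that the covariance degenerates, but not that optimization fails.

## 6 Conclusion

We determined, up to logarithms, the largest covariance learning rate at which xNES can succeed on any objective. The default rate exceeds it in high dimension. The threshold involves the learning rate of the mean: a noisy mean keeps leaving the places where selection could correct the covariance. Our bounds also identify a remedy. Taking $k/\eta_\mu$ of order $\sqrt n$ restores the scaling $k/n^{3/2}$, and reduces the cost on quadratics from cubic to quadratic.

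## Appendix A. Proof of Theorem 1 and Corollary 1

Appendix A.1 bounds the effect of noise from below. Appendices A.2–A.4 bound the effect of selection from above. Appendix A.5 compares the two.

Throughout, $n$ exceeds a universal constant and the utilities are admissible. Set $S:=\eta n^2/k$, so that the hypothesis of Theorem 1 reads $S\ge L^{13}s$. Let $\mathbb E_t$ denote expectation given the generations before $t$. The matrix $Z$ has columns $z_1,\dots,z_k$, and satisfies the standard bound $\mathbb P(\|Z\|>\sqrt n+\sqrt k+x)\le e^{-x^2/2}$.

For a subspace $\mathcal V$ of dimension $h$, let $P_t$ be the orthogonal projection onto $A_t^\top\mathcal V$, and define

$$X_t:=\operatorname{Tr}(P_tG_t)=\sum_iw_i\big(\|P_tz_i\|^2-h\big).$$

For every centered $\phi$, Cauchy–Schwarz gives $|\mathbb E_t\sum_iw_i\phi(z_i)|\le L\sqrt{\operatorname{Var}\phi(z_1)}$. Together with $|w_i|\le L/k$, this yields

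$$|\mathbb E_tX_t|\lesssim L\sqrt n,\quad\|X_t\|_{\psi_1}\lesssim L\sqrt n,\quad\|\mathbb E_tG_t\|_F\lesssim L,\quad\|G_t\|\le L\big(1+\|Z\|^2/k\big).\tag{2}$$

The $\psi_1$ bound holds conditionally on any past.

Next, $\|G_t\|_F^2=w^\top Cw$, where $C_{il}=\langle z_i,z_l\rangle^2-\|z_i\|^2-\|z_l\|^2+n$. In fourth mean, $C_{ii}-n^2$ has size $O(n^{3/2})$ and the off-diagonal entries have size $O(n)$. So for $k\le\sqrt n$, the norm $\|C-n^2I\|_F$ is $o(n^2)$ in fourth mean. Hence, for any ranking,

$$\|G_t\|_F^2=n^2\|u\|^2(1+\delta_t),\qquad\mathbb E_t\delta_t^4=o(1)\quad\text{as }n\to\infty.\tag{3}$$

### A.1 Noise Expands a Marginal Under Every Ranking

Let $h=\lfloor n/2\rfloor$, and let $\mathcal V$ be spanned by the first $h$ coordinate vectors. Let $D_t$ be the log-determinant of the leading $h\times h$ block of $\Sigma_t$.

**Lemma 1.** *It always holds that $D_{t+1}-D_t\ge\eta X_t$. If $S\ge L^{13}$, there is an event $\mathcal E_t$ of conditional probability at least $1/2$ such that*

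$$D_{t+1}-D_t\ge\eta X_t+\Gamma\mathbf 1_{\mathcal E_t},\qquad\Gamma:=c_0\eta S_*/L^2,\qquad S_*:=\min\{S,L^5\sqrt n\},$$

*where $c_0>0$ is universal.*

*Proof.* Write $G=G_t$. Let $V$ and $V_\perp$ be orthonormal bases of $A_t^\top\mathcal V$ and of its complement. Then $D_{t+1}-D_t=F(\eta)$, where $F(r):=\log\det(V^\top e^{rG}V)$. Set $B:=V_\perp^\top GV$. Taylor expansion gives

$$F'(0)=X_t,\qquad F''(0)=\|B\|_F^2,\qquad F'''(0)=\operatorname{Tr}(B^\top V_\perp^\top GV_\perp B)-\operatorname{Tr}(BV^\top GVB^\top).$$

The derivatives at a general $r$ have the same form, with $V$ replaced by an orthonormal basis for the range of $e^{rG/2}V$. Thus $F''\ge0$ and $|F'''|\le2\|G\|F''$ everywhere. The first fact proves the first claim. The second gives $F''(r)\ge e^{-2\|G\|r}\|B\|_F^2$, and therefore

$$F(\eta)-\eta X_t=\int_0^\eta(\eta-r)F''(r)\,dr\gtrsim\|B\|_F^2\,\eta\min\{\eta,1/\|G\|\}.\tag{4}$$

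We bound $\|B\|_F$ for all rankings at once. Since $\eta\le1$, we have $k\le n^2$ and $n^2/(n+k)\ge\frac12\min\{n,S\}$. Put $a_i=V^\top z_i$ and $b_i=V_\perp^\top z_i$, so that $B=\sum_iw_ib_ia_i^\top$. With probability $1-o(1)$, we have $\min_i\|a_i\|^2\ge h/2$ and $\|V^\top Z\|^2\lesssim n+k$. Condition on such $a_i$, and fix a permutation $w$ of $u$.

The $n-h$ rows of $B$ are then independent centered Gaussians with covariance $K=\sum_iw_i^2a_ia_i^\top$. This matrix satisfies

$$\operatorname{Tr}K\gtrsim\frac n{Lk},\qquad\|K\|\lesssim\frac{L^2(n+k)}{k^2}.$$

By [26, Lemma 1], a sum of independent squared standard Gaussians with coefficients $\lambda_j\ge0$ falls below half its mean with probability at most $\exp(-\sum_j\lambda_j/(16\max_j\lambda_j))$. Here the exponent has magnitude

$$\gtrsim\frac{kn^2}{L^3(n+k)}\gtrsim kL^{10}.$$

A union bound over the $k!\le e^{2kL}$ permutations therefore succeeds.

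So with probability at least $1/2$, both $\|B\|_F^2\gtrsim n^2/(Lk)$ and $\|G\|\lesssim L(n+k)/k$ hold. On this event, the right side of (4) is

$$\gtrsim\eta\min\Big\{\frac SL,\ \frac{n^2}{L^2(n+k)}\Big\}\gtrsim\frac{\eta S_*}{L^2}.\qquad∎$$

### A.2 Selection Is the Divergence of a Bounded Field

In Appendices A.2–A.4, the subspace $\mathcal V$ is arbitrary, and $P$ is the projection onto it. Let $q(\mu,A)$ be the value of $\mathbb E_tX_t$ when $(\mu_t,A_t)=(\mu,A)$.

**Lemma 2.** *For every $a\in(0,1/k]$ there is a measurable $v:\mathbb R^n\to\mathbb R^n$ with $\|v\|\le L$ everywhere, such that for all $\mu$ and $\xi\sim\mathcal N(0,I)$,*

$$\Big|q(\mu,I)-a^{-1/2}\,\mathbb E\big\langle v(\mu+\sqrt a\,\xi),\xi\big\rangle\Big|\le Lk.$$

*Proof.* Let $\bar u$ and $\bar z$ be the averages of the $u_i$ and the $z_i$. The residuals $\zeta_i=z_i-\bar z$ are independent of $\bar z\sim\mathcal N(0,I/k)$. Define

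$$v_0(x):=\mathbb E\sum_i(w_i-\bar u)P\zeta_i,$$

where the weights come from ranking the points $x+\zeta_i$. Cauchy–Schwarz in each fixed direction gives $\|v_0(x)\|\le\sqrt k\|u\|\le L$.

The numbers $w_i-\bar u$ sum to zero, so

$$k\,\mathbb E\langle v_0(\mu+\bar z),\bar z\rangle=\mathbb E\Big\langle\sum_i(w_i-\bar u)Pz_i,\ \sum_lz_l\Big\rangle=q(\mu,I)+k(k-1)\,\mathbb E\big[w_1\langle Pz_1,Pz_2\rangle\big].\tag{5}$$

We bound the last term. Let $p_i$ be the quantile of $f(\mu+z_i)$ in its own distribution, randomized uniformly within atoms. The pairs $(z_i,p_i)$ are independent, each $p_i$ is uniform on $[0,1]$, and ranking by the $p_i$ implements the algorithm's ranking.

Define $m(p):=\mathbb E[Pz_1\mathbf 1\{p_1\le p\}]$. This function is absolutely continuous, with $m'(p)=\mathbb E[Pz_1\mid p_1=p]$ and $m(0)=m(1)=0$. By Cauchy–Schwarz, $\|m(p)\|^2\le p(1-p)\le1/4$.

Given $p_1=p$, the number of indices $l\ge3$ with $p_l<p$ is binomial. Define

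$$d(p):=\sum_{j=0}^{k-2}(u_{j+1}-u_{j+2})\binom{k-2}jp^j(1-p)^{k-2-j}.$$

Averaging over the second candidate and then integrating by parts gives

$$\mathbb E\big[w_1\langle Pz_1,Pz_2\rangle\big]=-\int_0^1d(p)\langle m'(p),m(p)\rangle\,dp=\frac12\int_0^1d'(p)\|m(p)\|^2\,dp.$$

Each binomial probability is unimodal in $p$ and bounded by one. Hence $\int|d'|\le2(u_1-u_k)\le4L/k$, and the last term of (5) is at most $Lk/2$ in absolute value.

Finally, write $\bar z=\sqrt a\,\xi+\xi'$ with $\xi'\sim\mathcal N(0,(1/k-a)I)$ independent of $\xi$, and set $v(x):=\mathbb Ev_0(x+\xi')$. Since $\mathbb E[\xi\mid\bar z]=k\sqrt a\,\bar z$, the left side of (5) equals $a^{-1/2}\mathbb E\langle v(\mu+\sqrt a\,\xi),\xi\rangle$. ∎

### A.3 A Nearly Free Walk Averages Out Divergences

We use two facts about relative entropy with respect to Wiener measure [21, 22].

- **(F1)** If $B$ is a Brownian motion in some filtration and $b$ is adapted, then the law of $B_r+\int_0^rb$ has relative entropy at most $\frac12\mathbb E\int\|b\|^2$.
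- **(F2)** Every path law of finite relative entropy has such a representation with equality.

**Lemma 3.** *Let $Y_0=0,Y_1,\dots,Y_W$ be random vectors in $\mathbb R^n$. Suppose the joint law of their increments has relative entropy at most $KW$ with respect to independent standard Gaussians. Let $\alpha\in(0,1/2]$, let $v$ be a measurable field with $\|v\|\le1$, and let $\xi\sim\mathcal N(0,I)$ be independent of the $Y_t$. Then*

$$\Big|\frac1W\sum_{t=0}^{W-1}\mathbb E\big\langle v(Y_t+\sqrt\alpha\,\xi),\xi\big\rangle\Big|\le8\sqrt K+3\sqrt{n/W}.$$

*Proof.* Interpolate the $Y_t$ by independent Brownian bridges. This preserves the relative entropy. By (F2), we may write $Y_r=B_r+\int_0^rb$ with $\mathbb E\int_0^W\|b\|^2\le2KW$.

We postpone the drift within each unit interval. For each integer $t$, set

$$\tilde b_r:=0\ \text{ on }[t,t+\alpha),\qquad\tilde b_r:=b_r+\frac1{1-\alpha}\int_t^{t+\alpha}b\ \text{ on }[t+\alpha,t+1).$$

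This drift is adapted, and $\int\|\tilde b\|^2\le2\int\|b\|^2$ because $\alpha\le1/2$. The process $\tilde Y_r:=B_r+\int_0^r\tilde b$ agrees with $Y$ at integer times. Moreover, $\tilde Y_{t+\alpha}=Y_t+\sqrt\alpha\,\xi_t$, where $\xi_t:=(B_{t+\alpha}-B_t)/\sqrt\alpha$ is a standard Gaussian independent of $Y_t$. By (F1), the law of $\tilde Y$ has relative entropy at most $2KW$.

For a path $\omega$, define

$$N(\omega):=\sum_{t=0}^{W-1}\Big\langle v(\omega_{t+\alpha}),\ \frac{\omega_{t+\alpha}-\omega_t}{\sqrt\alpha}-\frac{\sqrt\alpha\,\omega_{t+\alpha}}{t+\alpha}\Big\rangle .$$

Under Wiener measure, condition on $(\omega_r)_{r\ge t+\alpha}$. The second vector in the $t$th summand then has law $\mathcal N(0,\frac t{t+\alpha}I)$, and all later summands are fixed. Integrating out $t=0,1,\dots$ in turn gives $\mathbb Ee^{\theta N}\le e^{\theta^2W/2}$ for all real $\theta$. The variational formula for relative entropy now gives

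$$\theta\,\mathbb EN(\tilde Y)\le2KW+\theta^2W/2\quad\text{for all }\theta,\qquad\text{so}\qquad|\mathbb EN(\tilde Y)|\le2W\sqrt K.$$

The sum in the lemma differs from $\mathbb EN(\tilde Y)$ by at most

$$\sum_{t<W}\frac{\sqrt\alpha\,\mathbb E\|\tilde Y_{t+\alpha}\|}{t+\alpha}\le\big(\sqrt n+2\sqrt{KW}\big)\sum_{t<W}\sqrt{\frac\alpha{t+\alpha}}\le3\sqrt W\big(\sqrt n+2\sqrt{KW}\big).$$

Adding the two bounds and dividing by $W$ completes the proof. ∎

### A.4 Selection Is Weak Over a Window of Generations

Lemma 2 concerns a fixed covariance. The next lemma bounds the error caused by freezing it.

**Lemma 4.** *If $k\le n$ and $\rho:=\|A-I\|_F\le1/4$, then $|q(\mu,A)-q(\mu,I)|\lesssim L^2\sqrt n\,\rho$ for all $\mu$.*

*Proof.* Let $\Sigma=AA^\top$, so that $\|\Sigma-I\|_F\le9\rho/4\le9/16$. Let $V$ be an orthonormal basis of $\mathcal V$, and put $x_i=Az_i$. The squared norm of the projection of $z_i$ onto $A^\top\mathcal V$ equals

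$$x_i^\top V(V^\top\Sigma V)^{-1}V^\top x_i .$$

Since $\|(V^\top\Sigma V)^{-1}-I\|_F\lesssim\rho$, replacing this quantity by $\|Px_i\|^2$ changes $q(\mu,A)$ by $O(L\sqrt n\rho)$.

It remains to compare the expectations of $U:=\sum_iw_i\phi(x_i)$, where $\phi(x):=\|Px\|^2-h$, under $x_i\sim\mathcal N(0,\Sigma)$ and under $x_i\sim\mathcal N(0,I)$. We change the law of one $x_l$ at a time.

Let $U_l$ be the sum over $i\ne l$, with the weights these candidates would receive if $l$ were ranked last. It does not depend on $x_l$. Inserting $l$ at its true rank changes the other weights by at most $u_1-u_k$ in total. Therefore

$$|U-U_l|\le\frac{3L}k\max_i|\phi(x_i)|.$$

Under either Gaussian, $\|\phi(x_i)\|_{\psi_1}\lesssim\sqrt n$. So under every intermediate law, $U-U_l$ has root mean square $O(L^2\sqrt n/k)$.

For densities $\pi,\pi'$ and a function $\Delta$, Cauchy–Schwarz gives

$$|\mathbb E_\pi\Delta-\mathbb E_{\pi'}\Delta|^2\le2\big(\mathbb E_\pi\Delta^2+\mathbb E_{\pi'}\Delta^2\big)\int\big(\sqrt\pi-\sqrt{\pi'}\big)^2 .$$

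For consecutive intermediate laws, the integral is at most $\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,I))\lesssim\rho^2$. Taking $\Delta=U-U_l$, each of the $k$ changes costs $O(L^2\sqrt n\rho/k)$. ∎

**Lemma 5.** *Suppose $k\le\sqrt n$ and $\max\{1,S\}\le\bar S\le n^{2/3}$. Let $W:=\lfloor n/(kL^{14})\rfloor$. For xNES and for pure rank-$\mu$ CMA-ES, and for every $t_0$,*

$$\Big|\frac1W\,\mathbb E_{t_0}\sum_{t=t_0}^{t_0+W-1}X_t\Big|\lesssim\frac{L^9k}{\eta_\mu}+\frac{\bar S}{L^4}.$$

*Proof.* Replace $f$ by $f(\mu_{t_0}+A_{t_0}\,\cdot\,)$ and $\mathcal V$ by $A_{t_0}^\top\mathcal V$. We may then assume $t_0=0$. Let $\rho_t:=\|A_t-I\|_F$, and let $\tau$ be the first $t$ with $\rho_t>1/4$.

*Step 1: the covariance barely moves.* Both algorithms have $A_{t+1}=A_t\Phi(\eta G_t)$, where

$$|\Phi(x)-1|\le|x|e^{|x|},\qquad|\Phi(x)-1-x/2|\le x^2e^{|x|}.$$

Since $\eta Ln/k\le L\bar S/n=o(1)$, (2) gives $\mathbb E_te^{4\eta\|G_t\|}\lesssim1$. By (2), (3) and Cauchy–Schwarz, on $\{t<\tau\}$,

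$$\|\mathbb E_t(A_{t+1}-A_t)\|_F+\mathbb E_t\|A_{t+1}-A_t\|_F^2\lesssim\eta L+\frac{\eta^2L^2n^2}k\lesssim\frac{L^2\bar S^2k}{n^2}.$$

As $\rho_t\le1/4$ on this event, the same bound applies to $\mathbb E_t\rho_{t+1}^2-\rho_t^2$. Hence for $t\le W$,

$$\mathbb E\rho_{t\wedge\tau}^2\lesssim\bar S^2/(nL^{12}).\tag{6}$$

*Step 2: the mean is nearly free.* Put $\sigma:=\eta_\mu\|u\|$. Let $Y_t:=\mu_t/\sigma$ for $t\le\tau$, and continue $Y$ after $\tau$ with independent standard Gaussian increments.

The sorted sample has density at most $k!$ with respect to the unsorted one. So for $t<\tau$, the conditional law of $Y_{t+1}-Y_t=A_tg_t/\|u\|$ is at most $k!\,\mathcal N(0,\Sigma_t)$. Its density with respect to $\mathcal N(0,I)$ therefore has second moment at most

$$(k!)^2\det\big(I-(\Sigma_t-I)^2\big)^{-1/2}\le2(k!)^2,$$

where we used $\|\Sigma_t-I\|_F\le9/16$. By Jensen's inequality, its relative entropy is at most $K:=\log(2(k!)^2)\lesssim kL$. By convexity and the chain rule, $Y$ satisfies the hypothesis of Lemma 3.

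*Step 3: averaging.* Take $a:=\eta_\mu^2/(2Lk)$. Then $a\le1/k$, and admissibility gives $\alpha:=a/\sigma^2\le1/2$. Lemmas 2 and 3 yield

$$\Big|\frac1W\sum_{t<W}\mathbb E\,q(\sigma Y_t,I)\Big|\lesssim Lk+\frac L{\sqrt a}\Big(\sqrt{kL}+\sqrt{n/W}\Big)\lesssim\frac{L^9k}{\eta_\mu}.$$

Finally, apply Lemma 4 on $\{t<\tau\}$. On its complement, apply $|q|\lesssim L\sqrt n$ and $\rho_\tau>1/4$. With (6), this gives

$$|\mathbb EX_t-\mathbb E\,q(\sigma Y_t,I)|\lesssim L^2\sqrt n\,\mathbb E\rho_{t\wedge\tau}\lesssim\bar S/L^4.\qquad∎$$

### A.5 Noise Prevails

We return to the subspace of Appendix A.1, and set $\theta:=24L/n$.

Given the past, the first $h$ coordinates of a candidate have density at most $(2\pi)^{-h/2}e^{-D_t/2}$. A ball of radius $r$ in $\mathbb R^h$ has volume at most $(2\pi er^2/h)^{h/2}$. For $r=\sqrt n/5$ we have $er^2/h\le1/e$. The conditional probability that the candidate is within $r$ of $x^*$ is thus at most $\min\{1,e^{-(h+D_t)/2}\}$. Since $\theta\le1/2$,

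$$\mathbb P\big(\text{a given candidate of generation }t\text{ is within }\sqrt n/5\text{ of }x^*\big)\le e^{-\theta h}\,\mathbb Ee^{-\theta D_t}.\tag{7}$$

We also use the following consequence of Taylor's theorem. If $\|Y\|_{\psi_1}\le R$ and $\theta R\le1/2$, then

$$\mathbb Ee^{-\theta Y}\le\exp\big(-\theta\,\mathbb EY+O(\theta^2R^2)\big).\tag{8}$$

*Proof of Theorem 1.* We choose a window length $W$ in one of two ways.

- If $S\ge L^5\sqrt n$, take $W=1$ and use (2).
- Otherwise, $L^{13}s\le S<L^5\sqrt n$ forces $k\le s=k/\eta_\mu<\sqrt n$. Take $W$ from Lemma 5, with $\bar S=S$.

In both cases $W\eta\le1$. Also, in every window, the conditional mean of $\sum_tX_t$ is $O(WS_*/L^4)$ in absolute value.

By Lemma 1, the increment of $D$ over a window is at least $Y:=\sum_t(\eta X_t+\Gamma\mathbf 1_{\mathcal E_t})$. Given the past,

$$\mathbb EY\ge W\Gamma/4,\qquad\|Y\|_{\psi_1}\le R\lesssim W\eta L^3\sqrt n .$$

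We have $\theta R=o(1)$. Since $S_*\ge L^{13}$, we also have $\theta R^2\lesssim W\eta L^7=o(W\Gamma)$. By (8), each full window multiplies $\mathbb Ee^{-\theta D}$ by at most $e^{-\theta W\Gamma/8}$, and an incomplete window multiplies it by at most $2$. Since $\theta W\Gamma=o(1)$,

$$\mathbb Ee^{-\theta D_t}\le4e^{-\theta\Gamma t/8}\qquad\text{for all }t.$$

By Markov's inequality and Borel–Cantelli, almost surely $D_t\ge\Gamma t/16$ for all large $t$. As $D_t\le h\log\|\Sigma_t\|$, claim (i) follows.

For (ii), sum (7) over all candidates. Using $\Gamma\ge\eta\ge k/n^2$ and $\theta h\ge8L$, the total is

$$\lesssim\frac{ke^{-\theta h}}{\theta\Gamma}\lesssim n^{-5}.$$

Finally, the defaults satisfy $\eta/\eta^*\gtrsim\sqrt n/L$, which exceeds $L^{13}$ for large $n$. ∎

*Proof of Corollary 1.* By Theorem 1, we may assume $S<L^{13}s$. If $s=\sqrt n$, take $W=1$ and use (2). Otherwise use Lemma 5 with $\bar S=L^{13}s$. In both cases $W\eta\le1$, and the conditional mean of $\sum_tX_t$ over a window is $O(WL^9s)$ in absolute value.

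Apply (8) to $Y=\eta\sum_tX_t$, for which $R\lesssim W\eta L\sqrt n$. With the first claim of Lemma 1, this gives

$$\mathbb Ee^{-\theta D_t}\le2\exp\big(O(\theta\,t\eta L^9s)\big).$$

The first $N\le n^3/(L^{23}s^2)$ candidates belong to generations $t<N/k$. For these, $t\eta L^9s\le NL^{22}s^2/n^2\le n/L$. Summing (7) therefore gives a probability of at most $2Ne^{-\theta h/2}\le1/n$. ∎

## Appendix B. Proof of Proposition 1

Use the notation of Appendix A.1, and define $\Delta_t:=D_t-\frac hn\log\det\Sigma_t$. This is at most $h$ times the logarithm of the condition number of $\Sigma_t$. It suffices to show that $\Delta_t$ grows linearly.

The utilities are nonnegative and sum to one, so $\eta G_t\succeq-I/2$. For $x\ge-1/2$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. Hence

$$\Delta_{t+1}-\Delta_t\ge\eta\Big(X_t-\frac hn\operatorname{Tr}G_t\Big)+\frac{\eta^2}2\Big(\frac hn\|G_t\|_F^2-\|V^\top G_tV\|_F^2\Big)-2\eta^3\|G_t\|\|G_t\|_F^2 .$$

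The argument for (3) applies in dimension $h$ as well. So the second term has conditional mean

$$\big(\tfrac18+o(1)\big)\eta^2n^2\|u\|^2\gtrsim\eta S/L .$$

By (2) and (3), the conditional mean of the third term is smaller by a factor $O(\eta Ln/k)=o(1)$.

For the first term, note that $\operatorname{Tr}G_t$ is the variable $X_t$ associated with $\mathcal V=\mathbb R^n$. If $s=\sqrt n$, use (2) and windows of length one. Otherwise apply Lemma 5 to both subspaces, with $\bar S=S$. In either case, the conditional mean of the first term, averaged over a window, is $O(\eta S/L^4)$ in absolute value.

The increments of $\Delta$ over successive windows thus have conditional means bounded below by a positive constant. Their conditional second moments are uniformly bounded. The strong law for martingales gives $\liminf_t\Delta_t/t>0$ along window boundaries. By the second moment bound and Borel–Cantelli, fluctuations inside a window are almost surely $o(t)$. ∎

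## Appendix C. Proof of Theorem 2

Appendix C.1 computes the expected update. Appendix C.2 derives the drift of two potentials, and Appendix C.3 combines them.

We omit the index $t$ where possible, and write

$$Q:=A^\top HA,\qquad y:=A^{-1}(\mu-x^*),\qquad b:=Qy,\qquad\rho^2:=\|b\|^2+\|Q\|_F^2 .$$

Then $f(\mu+Az)=f(\mu)+\langle b,z\rangle+\frac12z^\top Qz$ and $f(\mu)=\frac12\langle b,y\rangle$. We work in an eigenbasis of $Q$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$.

### C.1 The Expected Update

Let $m:=\mathbb E_tg$ and $M:=\mathbb E_tG$. Define $I_1:=-\langle m,b\rangle$ and $I_2:=-\operatorname{Tr}(QM)$.

**Lemma 6.** *The following hold.*

*(a) $\langle y,m\rangle\le0$ and $y^\top My\ge\langle y,m\rangle$.*

*(b) $m^\top Qm\le I_1$.*

*(c) $I_1,I_2\ge0$, and for every $\alpha\in[1/n,1]$,*

$$I_2+\alpha I_1\gtrsim\alpha\rho+\sqrt{\alpha/n}\,\operatorname{Tr}Q .$$

*Proof.* Let $f_i$ be the value of candidate $i$. Centered ranks satisfy $w_i=\frac1{k(k-1)}\sum_{l\ne i}\operatorname{sign}(f_l-f_i)$. Hence for any polynomial $\phi$,

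$$\mathbb E_t\sum_iw_i\phi(z_i)=\mathbb E_t\big[\operatorname{sign}(f_2-f_1)\,\phi(z_1)\big].$$

We substitute $\operatorname{sign}(x)=\frac2\pi\int_0^\infty\frac{\sin\omega x}\omega\,d\omega$. The partial integrals are uniformly bounded, so integration and expectation may be exchanged.

Let $\chi(\omega):=\mathbb E_te^{\mathrm i\omega f_1}$, and let $R:=(I+\omega^2Q^2)^{-1}$, with eigenvalues $r_j$. Completing the square shows that, under the complex weight $e^{\mathrm i\omega f_1}/\chi(\omega)$, the vector $z_1$ has covariance $R+\mathrm i\omega QR$ and mean $\mathrm i\omega Rb-\omega^2QRb$. Define the positive measure

$$dp:=\frac2\pi|\chi(\omega)|^2\,d\omega=\frac2\pi\det(I+\omega^2Q^2)^{-1/2}e^{-\omega^2b^\top Rb}\,d\omega\quad\text{on }(0,\infty).$$

Taking imaginary parts gives

$$m=-\int Rb\,dp,\qquad M=-\int\big[QR-\omega^2(Rbb^\top RQ+QRbb^\top R)\big]\,dp.\tag{9}$$

Since $b=Qy$, (9) gives $\langle y,m\rangle=-\int y^\top QRy\,dp\le0$, and

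$$y^\top My-\langle y,m\rangle=2\int\omega^2(y^\top QRy)(y^\top Q^2Ry)\,dp\ge0 .$$

This proves (a).

Claim (b) follows from $m_j=-b_j\int r_j\,dp$ and

$$\lambda_j\int r_j\,dp\le\frac2\pi\int_0^\infty\frac{\lambda_j\,d\omega}{(1+\omega^2\lambda_j^2)^{3/2}}=\frac2\pi .$$

For (c), equation (9) gives

$$I_1=\int\sum_jb_j^2r_j\,dp,\qquad I_2=\int\sum_j\lambda_j^2\big(r_j-2\omega^2b_j^2r_j^2\big)\,dp .$$

We have $-\omega\frac d{d\omega}\log|\chi|^2=\sum_j(1-r_j+2\omega^2b_j^2r_j^2)$. Also $\omega|\chi|^2\to0$ as $\omega\to\infty$, since $n\ge2$. Integration by parts therefore yields

$$\int dp=\int\sum_j\big(1-r_j+2\omega^2b_j^2r_j^2\big)\,dp,\qquad\text{so}\qquad\int\sum_j2\omega^2b_j^2r_j^2\,dp\le\int r_1\,dp .$$

Using $\lambda_j\le\lambda_1$, and separately $\omega^2\lambda_j^2r_j\le1$, we obtain

$$I_2\ge\int\sum_{j\ge2}\lambda_j^2r_j\,dp\ge0,\qquad I_2+2I_1\ge\int\sum_j\lambda_j^2r_j\,dp .$$

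For $\omega\le1/\rho$ we have $|\chi|^2\ge1/e$ and $r_j\ge1/2$. Restricting the integrals to this range gives

$$I_1\gtrsim\|b\|^2/\rho,\qquad I_2\gtrsim\sum_{j\ge2}\lambda_j^2/\rho,\qquad I_1+I_2\gtrsim\rho .$$

By the arithmetic–geometric mean inequality and Cauchy–Schwarz,

$$I_2+\alpha I_1\gtrsim\frac1\rho\sum_{j\ge2}\lambda_j^2+\alpha\rho\gtrsim\sqrt{\alpha/n}\sum_{j\ge2}\lambda_j+\alpha\rho .$$

The missing eigenvalue is supplied by $\alpha\rho\ge\sqrt{\alpha/n}\,\lambda_1$. ∎

### C.2 Drift of Two Potentials

Let $\beta:=\eta_\mu/\eta$. The hypotheses give $k\le n$, $\ \eta n/k\le1/c$, and $\sqrt n\le\beta\le c\ell n^2$. For any fixed vector $x$,

$$\|g\|\le\|Z\|/\sqrt k,\qquad\|Gx\|\le\|Z\|\|Z^\top x\|/k,\qquad\|G\|\le\|Z\|^2/k .$$

In every fixed moment, these have sizes $O(\sqrt{n/k})$, $O(\sqrt{n/k}\,\|x\|)$ and $O(n/k)$ respectively. For $c$ large, also $\mathbb E_te^{4\eta\|G\|}\lesssim1$. We combine these bounds, through Hölder's inequality, with

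$$e^{\pm\eta G}\preceq I\pm\eta G+\eta^2e^{\eta\|G\|}G^2 .$$

*The Mahalanobis distance.* We have $\|y_{t+1}\|^2=(y+\eta_\mu g)^\top e^{-\eta G}(y+\eta_\mu g)$. Expanding,

$$\mathbb E_t\|y_{t+1}\|^2\le\|y\|^2+2\eta_\mu\langle y,m\rangle-\eta\,y^\top My+O(\eta^2n/k)\big(\beta^2+\|y\|^2\big).$$

By Lemma 6(a), the two first order terms sum to at most $(2\eta_\mu-\eta)\langle y,m\rangle\le0$. Thus

$$\mathbb E_t\big[\beta^2+\|y_{t+1}\|^2\big]\le\big(1+O(\eta^2n/k)\big)\big(\beta^2+\|y_t\|^2\big).\tag{10}$$

*The objective.* For a unit vector $e$, the quantity $\langle e,g\rangle$ is a U-statistic of order two. Its kernel $\frac12\operatorname{sign}(f_2-f_1)\langle e,z_1-z_2\rangle$ has second moment $1/2$. Hoeffding's variance bound, which is $2/k$ times the variance of the kernel, gives $\operatorname{Var}\langle e,g\rangle\le1/k$. By Lemma 6(b) and $\eta_\mu\le1$,

$$\mathbb E_tf(\mu_{t+1})-f(\mu)\le-\eta_\mu I_1+\frac{\eta_\mu^2}2\Big(I_1+\frac{\operatorname{Tr}Q}k\Big)\le-\frac{\eta_\mu}2I_1+\frac{\eta_\mu^2}{2k}\operatorname{Tr}Q .$$

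Moreover, $\operatorname{Tr}Q_{t+1}=\operatorname{Tr}(Qe^{\eta G})$, so

$$\mathbb E_t\operatorname{Tr}Q_{t+1}-\operatorname{Tr}Q\le-\eta I_2+O(\eta^2n/k)\operatorname{Tr}Q .$$

Let $c_1$ be a large universal constant, and take $c\ge c_1^2$, so that $s\ge c_1$. Define

$$\kappa:=s/c_1\in[1,\sqrt n],\qquad\alpha:=\kappa^2/n,\qquad\Psi_t:=\operatorname{Tr}Q_t+\frac\alpha\beta f(\mu_t).$$

By Lemma 6(c), for a universal $c'>0$,

$$\mathbb E_t\Psi_{t+1}-\Psi_t\le-2c'\eta\Big(\alpha\rho+\frac\kappa n\operatorname{Tr}Q\Big)+\eta\,O\Big(\frac{\alpha\eta_\mu}k+\frac{\eta n}k\Big)\operatorname{Tr}Q .$$

Both $\alpha\eta_\mu/k$ and $\eta n/k$ are at most $\kappa/(c_1n)$. For $c_1$ large, the error term is therefore at most half the magnitude of the negative term.

If $\|y\|\le\beta\sqrt n$, then $f(\mu)\le\rho\beta\sqrt n$, and so $\frac\kappa n\cdot\frac\alpha\beta f(\mu)\le\alpha\rho$. We conclude that

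$$\mathbb E_t\Psi_{t+1}\le(1-c'\eta\kappa/n)\,\Psi_t\qquad\text{whenever }\|y_t\|\le\beta\sqrt n.\tag{11}$$

### C.3 The Contraction Finishes First

Set $T:=\lceil6\ell n/(c'\eta\kappa)\rceil$. Then $T\eta^2n/k\lesssim c_1/c$. Choose $c$ large enough that the product of the factors in (10) over $T$ generations is at most $2$. With $c$ so fixed, $kT\lesssim\ell^2n^3/s^2$.

Initially, $\beta^2+\|y_0\|^2\le2\beta^2$. By (10) and the maximal inequality for nonnegative supermartingales, the event

$$\mathcal A:=\{\|y_t\|\le\beta\sqrt n\ \text{ for all }t\le T\}$$

has probability at least $1-4/n$.

Iterating (11) gives $\mathbb E[\Psi_T\mathbf 1_{\mathcal A}]\le e^{-6\ell}\Psi_0$. Since $J_t=f(\mu_t)+\frac12\operatorname{Tr}Q_t$, we have $\Psi_0\le2J_0$ and $J_T\le(\beta/\alpha)\Psi_T$. Also $\beta/\alpha\le c\ell n^3\le e^{5\ell}$, because $c\le n$. Markov's inequality now gives

$$\mathbb P\big(\mathcal A\cap\{J_T>\epsilon J_0\}\big)\le2e^{-\ell}/\epsilon=2/n .$$

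The total failure probability is at most $6/n$. ∎
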